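\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{mathtools}

\newcommand{\prox}{\mathrm{prox}}
\newcommand{\E}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Lower bounds on the estimation error of the proximal gradient method for trimmed-regularized sparse least trimmed squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The sparse least trimmed squares (SLTS) can be rewritten with an auxiliary variable so that a proximal gradient method (PGM) converges linearly to a local minimizer of the rewritten problem.
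This paper shows that the guarantee cannot be improved to local optimality for the SLTS, or even to statistical consistency.
We consider Gaussian linear regression without outliers, with fixed dimension and trimming proportion and a penalty parameter of order $o(n)$.
In this model every local minimizer of the SLTS is consistent.
The auxiliary variable is initialized at its optimal value.
For every stepsize rule, a complete run of the PGM started sufficiently near the true parameter achieves, to first order, only as much as one concentration step.
The best asymptotic error that a stepsize rule can guarantee over all initial points has exactly the order of the sufficient decrease constant of the linesearch.
For stepsizes that obey the descent lemma and a balance condition, such as the usual common stepsize, the PGM is inconsistent from every fixed initial point other than the true parameter.
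\end{abstract}

\section{Introduction}\label{sec:intro}
A robust estimator is useful only if its properties survive the algorithm that computes it.
Given responses $y\in\mathbb{R}^n$ and covariates $X=(x_1,\ldots,x_n)^\top\in\mathbb{R}^{n\times d}$, write $\theta=(\beta_0,\beta)$ and $r(\theta)=y-\beta_0\bm{1}-X\beta$.
Let $T_h(r)$ be the sum of the $h$ smallest of $r_1^2,\ldots,r_n^2$.
The sparse least trimmed squares (SLTS) of \citet{alfons2013sparse}, a penalized version of the LTS of \citet{rousseeuw1984least}, is
\begin{equation}\label{problem:SLTS}
    \underset{\theta}{\mbox{minimize}} \quad \frac{1}{4}T_h(r(\theta)) + \lambda\|\beta\|_1.
\end{equation}

The standard solvers \citep{rousseeuw2006computing,alfons2013sparse} repeat a concentration step, which refits the model to the $h$ samples with the smallest absolute residuals.
To avoid solving a LASSO problem in each step, \citet{yagishita2024fast} introduced the sparse trimmed-regularized least squares (STRLS)
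\begin{equation}\label{problem:STRLS}
    \underset{\theta,~\alpha\in\mathbb{R}^n}{\mbox{minimize}} \quad L(\theta,\alpha)\coloneqq\frac{1}{2}\|r(\theta)-\alpha\|_2^2 + \frac{1}{2}T_h(\alpha) + \lambda\|\beta\|_1,
\end{equation}
which reduces to \eqref{problem:SLTS} when $\alpha$ is minimized out.
That paper proves that a proximal gradient method (PGM) with variable-wise stepsizes and a linesearch converges linearly to a local minimizer of \eqref{problem:STRLS}.
Related convergence results are found in \citep{nakayama2020superiority,yagishita2025proximal}.
They concern the problem to which the PGM is applied, and do not say how accurate the limit is as an estimator.

Two lines of earlier work suggest caution.
On the optimization side, fixed points of nonconvex proximal iterations depend on the stepsize \citep{beck2013sparsity}.
\citet{laude2018nonconvex} observed in a robust regression experiment that splitting methods for a lifted Moreau envelope can miss the critical points of the original problem.
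On the statistical side, one trimming step retains a fixed fraction of the initial error \citep{ruppert1980trimmed,he1992reweighted}, and algorithms with a fixed number of elemental starts and of such steps are inconsistent \citep{hawkins2002inconsistency}.
These statistical results rely on stopping early.
The LTS itself is $\sqrt{n}$-consistent \citep{visek2006least}, and iterating a trimming step can remove the influence of the initial estimator \citep{johansen2013outlier}.

This paper proves lower bounds that hold even when the PGM is run to convergence.
We work with outlier-free Gaussian regression, fixed $d$, a fixed trimming proportion, and an optimally initialized $\alpha$.
For $\lambda=o(n)$, all local minimizers of \eqref{problem:SLTS} are consistent (Theorem \ref{thm:upper}), and the PGM behaves as follows.
\begin{itemize}
    \item Whatever the stepsize rule, a whole run started sufficiently near the true parameter multiplies the error, to first order, by the same factor as a single concentration step (Theorem \ref{thm:one-step}).
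    \item Let $c_2$ be the sufficient decrease constant of the linesearch. No stepsize rule guarantees an asymptotic error of smaller order than $c_2$ from all initial points, and an explicit rule attains this order (Corollary \ref{cor:minimax}).
    \item If $c_2$ is fixed and the stepsizes obey the descent lemma and a balance condition, then from any fixed incorrect initial point all iterates stay a constant distance from the true parameter, with probability tending to one (Theorem \ref{thm:global}).
\end{itemize}
We are not aware of an earlier lower bound on the estimation error of this method.

Section \ref{sec:exchange} gives two deterministic properties of the PGM, and Section \ref{sec:main} states the statistical results.
Section \ref{sec:examples} evaluates the bias in the location model, and Section \ref{sec:conclusion} lists what remains open.
The longer proofs are in Appendix \ref{sec:proofs}.

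\subsection{Notation and Preliminaries}
The standard normal density and distribution function are $\phi$ and $\Phi$, and $\triangle$ is the symmetric difference.
We put $\tilde{X}=(\bm{1},X)$ and $L_{\min}=\min L$.
For an index set $\Lambda$ of size $h$, let $\alpha^\Lambda(\theta)$ have entries $r_i(\theta)/2$ for $i\in\Lambda$ and $r_i(\theta)$ otherwise, and let
\[
    F(\theta,\Lambda)\coloneqq\frac14\sum_{i\in\Lambda}r_i(\theta)^2+\lambda\|\beta\|_1 .
\]
Replacing $T_h(\alpha)$ by $\sum_{i\in\Lambda}\alpha_i^2$ in $L$ gives a convex function $L_\Lambda$.
We have $L=\min_\Lambda L_\Lambda$ and
\begin{equation}\label{eq:square}
    L_\Lambda(\theta,\alpha)=F(\theta,\Lambda)+\sum_{i\in\Lambda}(\alpha_i-\alpha^\Lambda_i(\theta))^2+\frac12\sum_{i\notin\Lambda}(\alpha_i-\alpha^\Lambda_i(\theta))^2 .
\end{equation}
An element of $\prox_{sT_h/2}(v)$ is obtained by dividing $h$ entries of $v$ with the smallest absolute values by $1+s$ \citep[Proposition 2.1]{yagishita2024fast}.
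With $r^{(t)}=r(\theta^{(t)})$, inverse stepsizes $\eta^{(t)}=(\eta_{\beta_0}^{(t)},\eta_\beta^{(t)},\eta_\alpha^{(t)})$, and $s_t\coloneqq1/\eta_\alpha^{(t)}$, the PGM update is
\begin{equation}\label{eq:update}
\begin{aligned}
    \beta_0^{(t+1)}&=\beta_0^{(t)}+\bm{1}^\top(r^{(t)}-\alpha^{(t)})/\eta_{\beta_0}^{(t)},\\
    \beta^{(t+1)}&=\prox_{(\lambda/\eta_\beta^{(t)})\|\cdot\|_1}\big(\beta^{(t)}+X^\top(r^{(t)}-\alpha^{(t)})/\eta_\beta^{(t)}\big),\\
    \alpha^{(t+1)}&\in\prox_{s_tT_h/2}(v^{(t)}),\qquad v^{(t)}\coloneqq(1-s_t)\alpha^{(t)}+s_tr^{(t)} .
\end{aligned}
\end{equation}
Let $L_t=L(\theta^{(t)},\alpha^{(t)})$ and $\|(\theta,\alpha)\|_\eta^2=\eta_{\beta_0}\beta_0^2+\eta_\beta\|\beta\|_2^2+\eta_\alpha\|\alpha\|_2^2$.
The acceptance criterion is
\begin{equation}\label{eq:accept}
    L_{t+1}\le L_t-\frac{c_2}{2}\|(\theta^{(t+1)},\alpha^{(t+1)})-(\theta^{(t)},\alpha^{(t)})\|_{\eta^{(t)}}^2 .
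\end{equation}

\begin{algorithm}[H]
\caption{PGM for STRLS \citep{yagishita2024fast}, with $\alpha^{(0)}$ chosen as in the experiments of that paper}
\label{alg:PGM}
\begin{algorithmic}
    \STATE {\bfseries Input:} $\theta^{(0)}$, $c_1>1$, $0<c_2<1$, $0<\underline{\eta}\le\overline{\eta}$. Take $\alpha^{(0)}\in\prox_{T_h/2}(r^{(0)})$.
    \FOR{$t=0,1,\ldots$}
    \STATE Pick trial values $\eta^{(t)}\in[\underline{\eta},\overline{\eta}]^3$.
    \STATE Multiply $\eta^{(t)}$ by $c_1$ as long as the update \eqref{eq:update} violates \eqref{eq:accept}, and then accept the update.
    \ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{run} is any sequence that Algorithm \ref{alg:PGM} can produce.
The inputs, the trial values, and the treatment of ties may depend on $n$ and on the data.
From now on $\eta^{(t)}$ denotes the accepted values.
We write $\Lambda_t$ for the set of the $h$ entries that were shrunk in forming $\alpha^{(t)}$, so that $L_t=L_{\Lambda_t}(\theta^{(t)},\alpha^{(t)})$.
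Every run converges to a local minimizer $(\hat\theta,\hat\alpha)$ of \eqref{problem:STRLS} \citep[Theorem 3.1]{yagishita2024fast}.

The Cauchy--Schwarz inequality gives the descent lemma in the form
\begin{equation}\label{eq:chi}
    \|\tilde X\theta+\alpha\|_2^2\le\chi(\eta)\|(\theta,\alpha)\|_\eta^2,\qquad
    \chi(\eta)\coloneqq\frac{\|\tilde X\|_2^2}{\min\{\eta_{\beta_0},\eta_\beta\}}+\frac1{\eta_\alpha}.
\end{equation}
Hence \eqref{eq:accept} holds once $\chi(\eta^{(t)})\le1-c_2$.
Since backtracking preserves ratios, $\{\eta^{(t)}\}$ is bounded in each run.

\section{Cost of exchanging samples in STRLS}\label{sec:exchange}
For $\kappa\ge1$, we call $\theta$ \emph{$\kappa$-concentrated} if there is a set $\Lambda$ of size $h$ such that $\theta$ minimizes $F(\cdot,\Lambda)$ and
\[
    |r_i(\theta)|\le\kappa|r_j(\theta)|\qquad(i\in\Lambda,~j\notin\Lambda).
\]
Local minimizers of \eqref{problem:SLTS} and fixed points of the concentration step are $1$-concentrated.
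Limits of the PGM satisfy a weaker condition.

\begin{proposition}\label{prop:limit}
Let $\eta=\max\{1,\liminf_t\eta_\alpha^{(t)}\}$.
Then $\hat\theta$ is $\frac{2\eta}{\eta+1}$-concentrated, with a set $\Lambda$ that equals $\Lambda_t$ for infinitely many $t$.
\end{proposition}

\begin{proof}
Take a subsequence along which $s_t\to s\coloneqq\limsup_ts_t$ and $\Lambda_{t+1}=\Lambda$ is constant.
We have $L\le L_\Lambda$ with equality at $(\hat\theta,\hat\alpha)$.
This point is therefore a local, hence global, minimizer of $L_\Lambda$.
By \eqref{eq:square}, $\hat\theta$ minimizes $F(\cdot,\Lambda)$ and $\hat\alpha=\alpha^\Lambda(\hat\theta)$.
Passing to the limit in $|v_i^{(t)}|\le|v_j^{(t)}|$ for $i\in\Lambda$ and $j\notin\Lambda$ gives $\frac{1+s}{2}|r_i(\hat\theta)|\le|r_j(\hat\theta)|$.
\end{proof}

Exchanging two samples whose absolute residuals are almost equal improves the objective very little.
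It nevertheless requires moving $\alpha_i$ between $r_i/2$ and $r_i$, and \eqref{eq:accept} demands a decrease in return for this movement.
The next proposition shows that splitting the movement into small steps does not help.

\begin{proposition}\label{prop:cost}
Let $t<t'$, $b\in\mathbb{R}^n$, and $\bar s\ge\max\{1,s_t,\ldots,s_{t'-1}\}$.
Let $I$ be the set of $i\in\Lambda_t\triangle\Lambda_{t'}$ such that $|r_i^{(u)}-b_i|\le|b_i|/10$ for all $t\le u\le t'$.
Then
\[
    \sum_{i\in I}b_i^2\le\frac{540\,\bar s}{c_2}(L_t-L_{\min}).
\]
\end{proposition}

\begin{proof}
Put $E=L_t-L_{\min}$.
By \eqref{eq:square}, $\|\alpha^{(u)}-\alpha^{\Lambda_u}(\theta^{(u)})\|_2^2\le2E$ for $u\ge t$.
The indices at which this difference exceeds $|b_i|/10$ in absolute value for $u=t$ or $u=t'$ thus contribute at most $400E$ to the sum.

Consider any other $i\in I$ with $b_i\ne0$, and measure $\alpha_i$ and $r_i$ in units of $b_i$.
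Then $r_i\in[0.9,1.1]$ throughout, while $\alpha_i\le0.65$ at one of the times $t,t'$ and $\alpha_i\ge0.8$ at the other.
Take a step $\alpha_i\to\alpha_i^+$ with stepsize $s$ that covers a point $p\in[0.65,0.8]$.
If the entry is not shrunk, then $\alpha_i^+-r_i=(1-s)(\alpha_i-r_i)$, and so
\[
    |\alpha_i^+-\alpha_i|/s=|\alpha_i-r_i|\ge|p-r_i|/\bar s\ge0.1/\bar s .
\]
If it is shrunk, then $2\alpha_i^+-r_i=\frac{1-s}{1+s}(2\alpha_i-r_i)$, and so
\[
    |\alpha_i^+-\alpha_i|/s=|2\alpha_i-r_i|/(1+s)\ge|2p-r_i|/(2\bar s)\ge0.1/\bar s .
\]
The lengths of these steps add up to at least $0.15$.
In the original units, this gives $\sum_{u=t}^{t'-1}(\alpha_i^{(u+1)}-\alpha_i^{(u)})^2/s_u\ge0.015\,b_i^2/\bar s$.
By \eqref{eq:accept}, the sum of the left side over $i$ is at most $2E/c_2$.
These indices therefore contribute at most $134\,\bar sE/c_2$.
\end{proof}

\section{Estimation error of PGM for STRLS}\label{sec:main}
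Assume that the samples are independent and
\begin{equation}\label{eq:model}
    y_i=\beta_0^\circ+x_i^\top\beta^\circ+e_i,\qquad x_i\sim N(0,\Sigma),\qquad e_i\sim N(0,1),\qquad h=\lfloor\tau n\rfloor,
\end{equation}
with $e_i$ independent of $x_i$.
The dimension $d\ge0$, the matrix $\Sigma\succ0$, the parameter $\theta^\circ$, and $\tau\in(0,1)$ are fixed, and we call them the model parameters.
Errors are measured by $\|\theta\|_\Sigma^2\coloneqq\beta_0^2+\beta^\top\Sigma\beta$.
Let
\[
    q\coloneqq\Phi^{-1}\Big(\frac{1+\tau}{2}\Big),\qquad\rho\coloneqq\frac{2q\phi(q)}{\tau}\in(0,1).
\]
Sampling error and the penalty enter through a random variable
\[
    \varepsilon_n=\lambda/n+O_P(n^{-1/2}),
\]
which is defined in \eqref{eq:eps} and does not depend on the run.
The first theorem puts no restriction on the stepsizes, so it covers the Barzilai--Borwein rule used in \citep{yagishita2024fast}.

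\begin{theorem}\label{thm:one-step}
Under \eqref{eq:model}, there is a constant $C$, depending only on the model parameters, such that every run with $\|\theta^{(0)}-\theta^\circ\|_\Sigma+\varepsilon_n\le c_2/C$ satisfies
\[
    \big\|\hat\theta-\theta^\circ-\rho(\theta^{(0)}-\theta^\circ)\big\|_\Sigma\le C\Big(c_2^{-1/2}\|\theta^{(0)}-\theta^\circ\|_\Sigma^{3/2}+\varepsilon_n\Big).
\]
\end{theorem}

The factor $\rho$, about $0.63$ for $\tau=0.75$, is the familiar one for a single trimming step \citep{ruppert1980trimmed,he1992reweighted}.
The theorem says that infinitely many iterations of the PGM do no better.
For example, let $c_2$ be fixed, let $\lambda=O(\sqrt n)$, and start from a consistent estimator whose error is of larger order than $n^{-1/2}$.
Then the ratio of the final error to the initial error tends to $\rho$ in probability.

The next theorem shows that the SLTS itself is not the cause.

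\begin{theorem}\label{thm:upper}
Under \eqref{eq:model}, there is a constant $C$, depending only on the model parameters, such that if $\varepsilon_n\le1/C$ and $1\le\kappa\le2$, then every $\kappa$-concentrated point satisfies
\[
    \|\theta-\theta^\circ\|_\Sigma\le C(\kappa-1+\varepsilon_n).
\]
In particular, every local minimizer of \eqref{problem:SLTS} has error at most $C\varepsilon_n$.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Under \eqref{eq:model}, there is a constant $C$, depending only on the model parameters, such that the following hold whenever $\varepsilon_n\le c_2/C$.
\begin{enumerate}[(i)]
    \item There is a nonrandom $\theta^{(0)}$ from which every run has $\|\hat\theta-\theta^\circ\|_\Sigma\ge c_2/C$.
    \item With the constant trial values $\eta_{\beta_0}=\eta_\beta=\|\tilde X\|_2^2/(c_2(1-c_2))$ and $\eta_\alpha=(1-c_2)^{-2}$, every run has $\|\hat\theta-\theta^\circ\|_\Sigma\le Cc_2$.
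\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{thm:one-step} with $\|\theta^{(0)}-\theta^\circ\|_\Sigma$ equal to a sufficiently small constant times $c_2$.
In (ii) we have $\chi(\eta)=1-c_2$, so the trial values are accepted.
Proposition \ref{prop:limit} then gives $\kappa-1\le2c_2$, and Theorem \ref{thm:upper} applies.
\end{proof}

Thus, for $\lambda=O(\sqrt n)$, Algorithm \ref{alg:PGM} can be made $\sqrt n$-consistent uniformly over the initial points if and only if $c_2=O(n^{-1/2})$.
For fixed $c_2$ and $\lambda=o(n)$, the limit in (i) is, with probability tending to one, not a local minimizer of \eqref{problem:SLTS}.

\subsection{Extension to distant initial points}
Theorem \ref{thm:one-step} leaves open the possibility that a run started far away reaches the true parameter, since such a run has more decrease available for exchanges.
We exclude this for stepsizes satisfying
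\begin{equation}\label{eq:steps}
    \chi(\eta^{(t)})\le1,\qquad\max\{\eta_{\beta_0}^{(t)},\eta_\beta^{(t)}\}\le Kn\,\eta_\alpha^{(t)}\qquad(t\ge0).
\end{equation}
The first condition makes the objective of the proximal subproblem an upper bound on $L$.
The second is a balance condition: relative to the curvatures, which are of order $n$ for $\theta$ and $1$ for $\alpha$, the step in $\theta$ is not much shorter than that in $\alpha$.
Both are preserved by backtracking.
They hold for the usual common stepsize $\eta_{\beta_0}=\eta_\beta=\eta_\alpha\ge\|\tilde X\|_2^2+1$, where the right side is the Lipschitz constant of the gradient of the smooth term.

\begin{theorem}\label{thm:global}
Assume \eqref{eq:model} and $\lambda=o(n)$, and fix $c_2\in(0,1)$ and $K\ge1$.
There is $c>0$ such that the following holds with probability tending to one.
Every run that satisfies \eqref{eq:steps} and $1/K\le\|\theta^{(0)}-\theta^\circ\|_\Sigma\le K$ has
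\[
    \inf_{t\ge0}\|\theta^{(t)}-\theta^\circ\|_\Sigma\ge c,
\]
and the objective value of \eqref{problem:SLTS} at each $\theta^{(t)}$ exceeds the optimal value by at least $cn$.
\end{theorem}

The statement is uniform over runs, so neither a stopping rule nor any number of restarts in this region repairs the inconsistency.
It also applies to the random initial points of \citep{yagishita2024fast}, which are LASSO fits to three random samples.
Indeed, for such a fit $\|\beta^{(0)}\|_1$ is at most the $\ell_1$ norm of any least squares slope for the three samples.
The equation for the intercept reads $\bar e=(1,\bar x^\top)(\theta^{(0)}-\theta^\circ)$, with bars denoting means over these samples.
Hence both $\|\theta^{(0)}-\theta^\circ\|_\Sigma$ and its reciprocal are bounded in probability.
Under \eqref{eq:steps}, the best of any fixed number of such runs is therefore inconsistent.

The proof of Theorem \ref{thm:global} compares two rates.
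A monotonicity argument shows that the fraction of wrongly trimmed samples is at least proportional to the smallest error attained so far.
By Proposition \ref{prop:cost}, correcting them needs a remaining decrease in $L/n$ of the same order.
We show that the remaining decrease would be of smaller order if the error became small.

\section{Numerical examples}\label{sec:examples}
The constant in Theorem \ref{thm:global} is not explicit.
In the location model, a direct argument gives numerical bounds without simulation.

\begin{proposition}\label{prop:location}
Let $d=0$, $y_1<\cdots<y_n$, and $1\le k\le n-h$.
Let $\mu$ be the mean of $y_i$ over $I=\{k+1,\ldots,k+h\}$.
Suppose that $\eta_{\beta_0}^{(t)}\ge n$ and $\eta_\alpha^{(t)}\ge\eta\ge1$ for all $t$, and that
\[
    \frac{y_{k+h}-\mu}{\mu-y_k}<\frac{2\eta}{\eta+1},\qquad\beta_0^{(0)}>\max\Big\{\mu,\frac{y_k+y_{k+h}}2\Big\}.
\]
Then $\beta_0^{(t)}\ge\mu$ for all $t$.
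\end{proposition}

\begin{proof}
Let $\bar\alpha=\alpha^I(\mu)$ and $\bar v(s)=(1-s)\bar\alpha+sr(\mu)$.
The entries of $\bar v(s)$ are $(1+s)\bar\alpha_i$ on $I$ and $\bar\alpha_i$ elsewhere.
Suppose that $v$ is strictly increasing in the index, $v\le\bar v(s)$, and $v_k+v_{k+h}<0$.
Any $\alpha\in\prox_{sT_h/2}(v)$ is then strictly increasing, and we claim that $\alpha\le\bar\alpha$.
We have $|v_i|<|v_j|$ for $i\in I$ and $j\le k$, so no index $j\le k$ is shrunk.
If some $i\in I$ is not shrunk, then an index above $k+h$ is, which forces $v_i<0$.
Hence $\alpha_i\le v_i/(1+s)\le\bar\alpha_i$ on $I$.
For $i>k+h$ we have $\alpha_i\le\max\{v_i,0\}\le\bar\alpha_i$, which proves the claim.

The claim applies to $v=r^{(0)}$ and $s=1$.
Now suppose that $\beta_0^{(t)}\ge\mu$ and that $\alpha^{(t)}\le\bar\alpha$ is strictly increasing.
Then $\beta_0^{(t+1)}$ is a convex combination of $\beta_0^{(t)}$ and the mean of $y-\alpha^{(t)}$.
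The latter is at least the mean of $y-\bar\alpha$, which is $\mu$.
Moreover $v^{(t)}\le\bar v(s_t)$, and so $v_k^{(t)}+v_{k+h}^{(t)}\le y_k-\mu+\frac{1+s_t}2(y_{k+h}-\mu)<0$.
The claim completes the induction.
\end{proof}

Let $y_i\sim N(0,1)$ and $\tau=0.75$.
Choose $a<b$ with $\Phi(b)-\Phi(a)=\tau$, and apply the proposition to the ordered sample with $k=\lfloor n\Phi(a)\rfloor$.
Then $(y_k,y_{k+h},\mu)\to(a,b,m)$ almost surely, where $m=(\phi(a)-\phi(b))/\tau$.
Table \ref{table:bias} lists the resulting bounds.
Its last row covers the usual common stepsize.
For comparison, the mean of the largest $75\%$ of the sample tends to about $0.424$, so the bias in that row is close to the largest that any choice of $h$ samples can produce.

\begin{table}[H]
    \centering
    \caption{Lower bounds on the asymptotic bias for $\beta_0^{(0)}\ge1$, $\eta_{\beta_0}^{(t)}\ge n$, and $\eta_\alpha^{(t)}\ge\eta$.}
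    \begin{tabular}{c||c|c|c|c}
        $\eta$ & $(a,b)$ & $(b-m)/(m-a)$ & $2\eta/(\eta+1)$ & bias at least \\ \hline\hline
        $1.1$ & $(-1.086,~1.22)$ & $1.044$ & $1.048$ & $0.042$ \\
        $2$ & $(-0.829,~1.68)$ & $1.331$ & $1.333$ & $0.247$ \\
        $n+1$ & $(-0.691,~2.57)$ & $1.991$ & $\to2$ & $0.399$ \\
    \end{tabular}
    \label{table:bias}
\end{table}

\section{Concluding Remarks}\label{sec:conclusion}
In fixed-dimensional Gaussian regression, convergence to a local minimizer of the STRLS does not imply consistency.
The best error that Algorithm \ref{alg:PGM} can guarantee asymptotically is of order $c_2$, and stepsizes satisfying \eqref{eq:steps} are inconsistent from every fixed incorrect initial point.
By Theorem \ref{thm:upper}, continuing with concentration steps until a fixed point is reached restores an error of order $\varepsilon_n$.

Our results do not conflict with the experiments in \citep{yagishita2024fast}, which use $c_2=10^{-4}$ and Barzilai--Borwein trial values.
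Such values need not satisfy \eqref{eq:steps}, and we have not determined their behavior from distant initial points.
The optimal constant in Theorem \ref{thm:global} and the case of growing dimension also remain open.

\appendix

\vspace{2em}
{\LARGE\bf\noindent Appendix}

\section{Proofs}\label{sec:proofs}
We first standardize the model.
Let $U_1,\ldots,U_d$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\sigma_j^2$, and put
\[
    \xi_j=U_j^\top x/\sigma_j,\qquad z=(z_0,\ldots,z_d)=(1,\xi),\qquad\delta_0=\beta_0-\beta_0^\circ,\qquad\delta_j=\sigma_jU_j^\top(\beta-\beta^\circ).
\]
Then $(\xi,e)$ is standard normal, $\|\delta\|_2=\|\theta-\theta^\circ\|_\Sigma$, and the residual is $r=e-w$ with $w\coloneqq z^\top\delta$.
The symbols $P$ and $P_n$ denote the population and sample means over $(z,e)$.
Vectors in $\mathbb{R}^n$ and index sets are regarded as functions on, and subsets of, the sample, and $\|v\|_n^2\coloneqq P_n[v^2]$.
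With $f\coloneqq\|z\|_2^2(1+e^2)$, define
\begin{equation}\label{eq:eps}
    \varepsilon_n\coloneqq\frac{1+\lambda}{n}+\sup_{\varphi,S}\big|(P_n-P)[\varphi1_S]\big| .
\end{equation}
Here $\varphi$ is one of $z_jz_k$, $z_je$, and $f$, and $S$ is the whole space or a set of the form
\[
    \{|e-z^\top\delta|\le\ell\},\qquad\{|e-z^\top\delta|<\ell\},\qquad\{|e^2-q^2|\le uf\}.
\]
These sets form a Vapnik--Chervonenkis class and each $\varphi$ is square integrable, so the supremum is $O_P(n^{-1/2})$ \citep[Theorems 2.6.7 and 2.14.1]{vaart1996weak}.

Below, $c$ and $C$ are positive constants whose values may change.
They depend on the model parameters and on any bound $R$ or $K$ assumed in the statement.
We always suppose that $\varepsilon_n$ is smaller than a suitable constant.
Finally, let
\[
    \Lambda^\circ\coloneqq\{i\mid|e_i|\le q\},\qquad W(\Lambda)\coloneqq P_n\big[|e^2-q^2|1_{\Lambda\triangle\Lambda^\circ}\big],\qquad\E_t\coloneqq(L_t-L_{\min})/n .
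\]

\subsection{Proofs of Theorems \ref{thm:one-step} and \ref{thm:upper}}
We need three lemmas.

\begin{lemma}\label{lemma:basic}
\begin{enumerate}[(i)]
    \item $T_h(r(\theta))\ge cn$ for all $\theta$. For each $B$ there is $R$ such that $T_h(r(\theta))\le Bn$ implies $\|\delta\|_2\le R$.
    \item $P_n[f1_{\Lambda\triangle\Lambda^\circ}]\le C(\sqrt{W(\Lambda)}+\varepsilon_n)$ for all $\Lambda$.
    \item If $\|\delta\|_2\le R$ and $\ell\ge1/R$, then $-P[wr1_{\{|r|\le\ell\}}]\ge c\|\delta\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim follows from $P_n(|r|\le\tau/4)\le\tau/4+\varepsilon_n$.
If $T_h(r)\le Bn$, then at least $h/2$ residuals have $r_i^2\le2Bn/h\le3B/\tau$, so that $P(r^2\le3B/\tau)\ge\tau/3$.
This probability tends to zero as $\|\delta\|_2\to\infty$.

(ii) Conditioning on $z$ gives $P[f1_{\{|e^2-q^2|\le uf\}}]\le Cu$ for all $u>0$.
The left side of (ii) is thus at most $Cu+\varepsilon_n+W(\Lambda)/u$, and we optimize over $u$.

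(iii) Integrating over $e$ shows that the left side equals
\[
    2P\Big[w\exp(-w^2/2)\int_0^\ell u\phi(u)\sinh(uw)\,du\Big]\ge2P\big[w^2\exp(-R^2\|z\|_2^2/2)\big]\int_0^\ell u^2\phi(u)\,du .\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma:landscape}
If $\|\delta\|_2\le R$ and $|\Lambda|=h$, then
\[
    c\big(\|\delta\|_2^2+W(\Lambda)\big)-C\varepsilon_n^2\le\frac{F(\theta,\Lambda)-L_{\min}}{n}\le C\big(\|\delta\|_2^2+W(\Lambda)+\varepsilon_n^2\big).
\]
If $\Lambda$ minimizes $F(\theta,\cdot)$, then $W(\Lambda)$ can be omitted from the upper bound.
\end{lemma}

\begin{proof}
Let $Q=P_n[(r^2-q^2)1_\Lambda]-P_n[(e^2-q^2)1_{\Lambda^\circ}]$.
Then $F(\theta,\Lambda)/n=F^\circ+Q/4+O(\varepsilon_n\|\delta\|_2)$, where $F^\circ=O(1)$ does not depend on $(\theta,\Lambda)$.
Expanding the square gives
\[
    Q=W(\Lambda)-2\delta^\top P_n[ze1_\Lambda]+P_n[w^21_\Lambda].
\]
Since $P[ze1_{\{|e|\le q\}}]=0$, Lemma \ref{lemma:basic} (ii) yields
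\[
    |Q-W(\Lambda)|\le W(\Lambda)/2+C(\|\delta\|_2^2+\varepsilon_n^2).
\]
In addition, Lemma \ref{lemma:basic} (iii) applied to $u\delta$ gives
\[
    Q\ge P_n[\min\{r^2,q^2\}-\min\{e^2,q^2\}]=-2\int_0^1P_n\big[w(e-uw)1_{\{|e-uw|\le q\}}\big]du\ge c\|\delta\|_2^2-C\varepsilon_n\|\delta\|_2 .
\]
These estimates prove the two inequalities with $F^\circ$ in place of $L_{\min}/n$.

Let $\Lambda'$ index the $h$ smallest $|e_i|$.
The set $\Lambda'\triangle\Lambda^\circ$ has $O(n\varepsilon_n)$ elements, each with $|e_i|=q+O(\varepsilon_n)$, so $W(\Lambda')\le C\varepsilon_n^2$.
Evaluating $F$ at $(\theta^\circ,\Lambda')$ shows that $L_{\min}/n\le F^\circ+C\varepsilon_n^2$.
By Lemma \ref{lemma:basic} (i), a minimizer of $F$ then has bounded $\delta$, and the lower bound gives $L_{\min}/n\ge F^\circ-C\varepsilon_n^2$.
The last claim follows from $F(\theta,\Lambda)\le F(\theta,\Lambda')$.
\end{proof}

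\begin{lemma}\label{lemma:trap}
Every run with $\|\delta^{(0)}\|_2\le K$ satisfies
\begin{equation}\label{eq:energy}
    \E_0\le C(\|\delta^{(0)}\|_2^2+\varepsilon_n^2),\qquad\|\delta^{(t)}\|_2^2+W(\Lambda_t)\le C(\E_t+\varepsilon_n^2).
\end{equation}
If $\bar s\ge1$ and $s_u\le\bar s$ for all $u$, then for all $t<t'$,
\begin{equation}\label{eq:trap}
    |\Lambda_t\triangle\Lambda_{t'}|/n\le C\bar s\,(\E_t+\varepsilon_n^2)/c_2 .
\end{equation}
\end{lemma}

\begin{proof}
As $L_0=\min_\Lambda F(\theta^{(0)},\Lambda)$, the first bound follows from Lemma \ref{lemma:landscape}.
Since $F(\theta^{(t)},\Lambda_t)\le L_t\le L_0\le Cn$, all $\delta^{(t)}$ are bounded by Lemma \ref{lemma:basic} (i), and Lemma \ref{lemma:landscape} gives the second bound.

Let $\Delta^2$ be the right side of the second bound.
Then $\|\delta^{(u)}\|_2^2+W(\Lambda_u)\le\Delta^2$ for all $u\ge t$.
We split $\Lambda_t\triangle\Lambda_{t'}$ into three parts.
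By Markov's inequality, at most $Cn\Delta^2$ indices have $\|z_i\|_2\Delta>q/20$.
An index with $|e_i|<q/2$ contributes at least $3q^2/(4n)$ to $W(\Lambda_t)+W(\Lambda_{t'})$, so there are at most $Cn\Delta^2$ of these.
The remaining indices have $e_i^2\ge q^2/4$ and belong to the set $I$ of Proposition \ref{prop:cost} with $b=e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one-step}]
Let $\Delta=\|\delta^{(0)}\|_2+\varepsilon_n$, which is small by assumption.
By \eqref{eq:energy}, the quantities $\E_t$, $\|\delta^{(t)}\|_2^2$, and $W(\Lambda_t)$ are at most $C\Delta^2$ for all $t$.

We first bound the accepted stepsizes.
By \eqref{eq:square}, $\|\alpha^{(t)}-\alpha^{\Lambda_t}(\theta^{(t)})\|_n\le C\Delta$.
Together with Lemma \ref{lemma:basic} (i), this gives $\|\alpha^{(t)}\|_n\le C$ and $\|r^{(t)}-\alpha^{(t)}\|_n\ge c$.
The vector $\alpha^{(t+1)}$ retains the $n-h$ entries of $v^{(t)}$ that are largest in absolute value, and hence
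\[
    C\ge\|\alpha^{(t+1)}\|_n\ge\sqrt{1-\tau}\,\|v^{(t)}\|_n\ge\sqrt{1-\tau}\,(cs_t-C).
\]
Thus $s_t\le C$ for all $t$.

Let $\Lambda$ be the set in Proposition \ref{prop:limit}.
By \eqref{eq:trap}, $|\Lambda\triangle\Lambda_0|/n\le C\Delta^2/c_2$.
By Lemma \ref{lemma:basic} (ii), both $P_n[f1_{\Lambda\triangle\Lambda^\circ}]$ and $P_n[f1_{\Lambda\triangle\Lambda_0}]$ are at most $C\Delta$.
Using the Cauchy--Schwarz inequality for the second relation, we get
\[
    P_n[zz^\top1_\Lambda]=\tau I+O(\Delta),\qquad P_n[ze1_\Lambda]=P_n[ze1_{\Lambda_0}]+O(\Delta^{3/2}c_2^{-1/2}).
\]
The set $\Lambda_0$ lies between $\{|r^{(0)}|<\ell\}$ and $\{|r^{(0)}|\le\ell\}$ for some $\ell$.
Hence $P(|e|\le\ell)=\tau+O(\Delta)$, that is, $\ell=q+O(\Delta)$.
With $w=z^\top\delta^{(0)}$, we obtain
\[
    P_n[ze1_{\Lambda_0}]=P\big[z(\phi(\ell-w)-\phi(\ell+w))\big]+O(\varepsilon_n)=2q\phi(q)\delta^{(0)}+O(\Delta^2+\varepsilon_n).
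\]
Since $\hat\theta$ minimizes $F(\cdot,\Lambda)$, we have $P_n[zz^\top1_\Lambda]\hat\delta=P_n[ze1_\Lambda]+O(\lambda/n)$.
It follows that $\hat\delta=\rho\delta^{(0)}+O(\Delta^{3/2}c_2^{-1/2}+\varepsilon_n)$.
This is the assertion because $\varepsilon_n\le c_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\Lambda$ be the set associated with $\theta$.
From $F(\theta,\Lambda)\le F(\theta^\circ,\Lambda)\le Cn$ we get $\|\delta\|_2\le C$.
With $\ell=\min_{j\notin\Lambda}|r_j|$, we have $\{|r|<\ell\}\subset\Lambda\subset\{|r|\le\kappa\ell\}$, which implies $c\le\ell\le C$.
Optimality gives $\|P_n[zr1_\Lambda]\|_2\le C\lambda/n$, and
\[
    \big\|P_n[zr(1_\Lambda-1_{\{|r|<\ell\}})]\big\|_2\le CP_n\big[\|z\|_2^21_{\{\ell\le|r|\le\kappa\ell\}}\big]\le C(\kappa-1+\varepsilon_n).
\]
Therefore $\|P[zr1_{\{|r|\le\ell\}}]\|_2\le C(\kappa-1+\varepsilon_n)$.
Taking the inner product with $\delta$ and using Lemma \ref{lemma:basic} (iii) finishes the proof.
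\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}
In this subsection, constants may also depend on $K$ and $c_2$.
By \eqref{eq:energy}, we can fix $R$ such that $\|\delta^{(t)}\|_2\le R-1$ in all runs under consideration.
By \eqref{eq:steps}, $s_t<1$.

\paragraph{Extension of the iterates.}
We extend $\alpha^{(t)}$ to a function $A_t$ of $\omega=(z,e)\in\mathbb{R}^{d+2}$, allowing any value of $z_0$.
Let $r_t(\omega)=e-z^\top\delta^{(t)}$ and $V_t=(1-s_t)A_t+s_tr_t$, and let $\ell_t$ be the $h$th smallest of the $|v_i^{(t)}|$.
Put
\[
    A_{t+1}=\begin{cases}V_t/(1+s_t),&|V_t|\le\ell_t,\\V_t,&|V_t|>\ell_t,\end{cases}
\]
except that ties at sample points are resolved as in the run.
Define $A_0$ from $r_0$ in the same way with $s=1$.
Then $A_t(z_i,e_i)=\alpha_i^{(t)}$, $|A_t|\le|e|+R\|z\|_2$, and $A_t$ is odd outside a finite set.

Hard thresholding is monotone however ties are resolved.
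Hence, for either choice of sign,
\begin{equation}\label{eq:slope}
    V_t(\omega)\pm V_t(\omega')>0\quad\Longrightarrow\quad A_{t+1}(\omega)\pm A_{t+1}(\omega')\ge\frac{V_t(\omega)\pm V_t(\omega')}{1+s_t},
\end{equation}
and the same holds with both inequalities reversed.
Induction gives the comparison principle
\begin{equation}\label{eq:comparison}
    r_u(\omega)\pm r_u(\omega')<0\mbox{ for all }u\le t\quad\Longrightarrow\quad A_t(\omega)\pm A_t(\omega')<0 .
\end{equation}

In particular, on $\{z_0=1\}$ each $A_t$ belongs to the class $\mathcal{A}$ of Borel functions $A$ such that $|A|\le|e|+R\|z\|_2$ and $A(\xi',e')\ge A(\xi,e)$ whenever $e'-e>R\|\xi'-\xi\|_2$.
A nontrivial upper level set of such a function lies between the open and the closed epigraph of an $R$-Lipschitz function of $\xi$.
By truncation and the Arzel\`a--Ascoli theorem, these sets have finite bracketing numbers in $L^2(P)$.
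So does $\mathcal{A}$, by truncating and discretizing the values.
A class with finite bracketing numbers in $L^1(P)$ obeys the uniform law of large numbers \citep[Theorem 2.4.1]{vaart1996weak}.
This law therefore holds for
\begin{equation}\label{eq:class}
    z_jA,\qquad eA,\qquad1_S,\qquad1_{S\triangle\{|e|\le q\}},\qquad|e^2-q^2|1_{S\triangle\{|e|\le q\}},
\end{equation}
where $A\in\mathcal{A}$ and $S=\{|A|\le\ell\}$ with $\ell\ge0$.

Let $\varepsilon_n'$ be the sum of $\varepsilon_n$ and the supremum of $|P_n-P|$ over \eqref{eq:class}, so that $\varepsilon_n'\to0$ in probability.
The sample points are almost surely distinct, which we assume.
It suffices to find $c>0$ such that $\varepsilon_n'\le c$ implies $\inf_t\|\delta^{(t)}\|_2\ge c$; the claim on the objective value then follows from Lemma \ref{lemma:landscape}.
Suppose that there is no such $c$.
Then there is a sequence of data sets and runs along which
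\begin{equation}\label{eq:contradiction}
    \varepsilon_n'\to0\qquad\mbox{and}\qquad\inf_t\|\delta^{(t)}\|_2\to0 .
\end{equation}
In what follows, $o(1)$ and ``eventually'' refer to this sequence and are \emph{uniform in $t$}.
By changing the signs of $y$ and of the $U_j$, we may assume that all coordinates of $\delta^{(0)}$ are nonnegative.

\paragraph{Basic relations.}
Put $g_{jt}=-P[z_jA_t]$, so that $P_n[z_j(r^{(t)}-\alpha^{(t)})]=g_{jt}-\delta_j^{(t)}+o(1)$.
Soft thresholding moves $\beta$ by at most $\lambda\sqrt d/\eta_\beta^{(t)}$.
Thus \eqref{eq:update} becomes
\begin{equation}\label{eq:delta}
    \delta_j^{(t+1)}=(1-a_{jt})\delta_j^{(t)}+a_{jt}(g_{jt}+o(1)),\qquad cs_t\le a_{jt}\le1-s_t .
\end{equation}
Here $a_{0t}=n/\eta_{\beta_0}^{(t)}$ and $a_{jt}=\|XU_j\|_2^2/\eta_\beta^{(t)}$ for $j\ge1$, and the bounds on $a_{jt}$ come from \eqref{eq:steps}.

The new iterate minimizes the proximal subproblem, whose objective majorizes $L$ by \eqref{eq:chi} and \eqref{eq:steps}.
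Hence, for every $\alpha$,
\[
    L_{t+1}\le L_{\Lambda_t}(\theta^{(t)},\alpha)+\frac{1-s_t}{2s_t}\|\alpha-\alpha^{(t)}\|_2^2 .
\]
Take $\alpha=(1-s_t)\alpha^{(t)}+s_t\alpha^{\Lambda_t}(\theta^{(t)})$.
Since $L_{\Lambda_t}$ is $1$-strongly convex in $\alpha$, we obtain
\begin{equation}\label{eq:decrease}
    L_{t+1}\le(1-s_t)L_t+s_tF(\theta^{(t)},\Lambda_t).
\end{equation}

For $\iota\in(0,1)$, call step $t$ \emph{$\iota$-quiet} if $\E_t-\E_{t+1}\le\iota^2s_t$.
The criterion \eqref{eq:accept} implies
\begin{equation}\label{eq:dissipation}
    \E_t-\E_{t+1}\ge c\sum_j\frac{(\delta_j^{(t+1)}-\delta_j^{(t)})^2}{a_{jt}}+c\,\frac{\|\alpha^{(t+1)}-\alpha^{(t)}\|_n^2}{s_t}.
\end{equation}
By \eqref{eq:square} and \eqref{eq:delta}--\eqref{eq:dissipation}, a quiet step satisfies
\begin{equation}\label{eq:quiet}
    \frac12\|\alpha^{(t)}-\alpha^{\Lambda_t}(\theta^{(t)})\|_n^2\le\frac{L_t-F(\theta^{(t)},\Lambda_t)}{n}\le\iota^2,\qquad|g_{jt}-\delta_j^{(t)}|\le C\iota+o(1).
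\end{equation}
As $\sum_ts_t=\infty$, we can divide the steps into consecutive \emph{blocks}, each with $1\le\sum s_t\le2$.
A block is \emph{$\iota$-quiet} if $\E$ decreases by at most $\iota^2/2$ over it.
The quiet steps of a quiet block have $\sum s_t\ge1/2$, and at most $C/\iota^2$ blocks are not quiet.

The first lemma shows that sampling noise does not reverse the signs of the errors, however long the run.

\begin{lemma}\label{lemma:sign}
We have $\delta_j^{(t)}\ge-o(1)$ for all $j$ and $t$.
Moreover, $A_t(z,e+\zeta)-A_t(z,e)\ge\zeta/2$ for $\zeta>0$.
\end{lemma}

\begin{proof}
Let $k_t=P[eA_t]$, which is bounded.
At a quiet step, $e=r+w$, \eqref{eq:quiet}, and Lemma \ref{lemma:basic} (i) give
\begin{align*}
    1-k_t&=P_n[r^{(t)}(r^{(t)}-\alpha^{(t)})]+(\delta^{(t)})^\top P_n[z(r^{(t)}-\alpha^{(t)})]+o(1)\\
    &\ge\frac{T_h(r^{(t)})}{2n}-C\iota-o(1)\ge c-C\iota-o(1).
\end{align*}
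Over a quiet block, \eqref{eq:dissipation} and the Cauchy--Schwarz inequality give $\sum\|\alpha^{(t+1)}-\alpha^{(t)}\|_n\le C\iota$, so $k_t$ varies by at most $C\iota+o(1)$.
We fix $\iota$ so small that eventually $k_t\le1-c$ throughout every quiet block.

Let $N_t=\max_j(-\delta_j^{(t)})$, so that $N_0\le0$.
Choose $0<\nu_0=o(1)$ such that $\nu_0^2$ bounds the $o(1)$ term in \eqref{eq:delta}, and define the nondecreasing sequence
\[
    \nu_{t+1}=\nu_t+\frac{2s_t}{1+s_t}\max\{N_t-\nu_t,0\}.
\]
It is bounded by $R$.
With $\bm{i}_j$ denoting the $j$th unit vector, we claim that
\begin{equation}\label{eq:cone}
    A_t(z-u\bm{i}_j,e+\zeta)-A_t(z,e)\ge(\zeta-\nu_tu)/2\qquad(u\ge0,~\zeta>\nu_tu).
\end{equation}
For $t=0$ this holds because the corresponding increment of $r_0$ is at least $\zeta$.
If it holds for $t$ and $\zeta>\nu_{t+1}u$, then the increment of $V_t$ is at least
\[
    \frac{1-s_t}{2}(\zeta-\nu_tu)+s_t(\zeta-N_tu)\ge\frac{1+s_t}{2}(\zeta-\nu_{t+1}u),
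\]
and \eqref{eq:slope} gives the claim for $t+1$.
The case $u=0$ is the second assertion of the lemma.

Now take expectations in \eqref{eq:cone} with $\zeta=\nu u$, where $\nu>\nu_t$.
For $j\ge1$, differentiating the shifted Gaussian density at $u=0$ gives $g_{jt}+\nu k_t\ge0$.
For $j=0$, take $u=2$ and use oddness to get
\[
    P[A_t]\le-P[A_t(z,e-2\nu)]=-P[A_t\exp(-2\nu e-2\nu^2)]=-P[A_t]+2\nu k_t+O(\nu^2).
\]
Letting $\nu\downarrow\nu_t$, we find $-g_{jt}\le k_t\nu_t+C\nu_t^2$ for all $j$.
By \eqref{eq:delta},
\[
    N_{t+1}\le\max\{N_t,(k_t+C\nu_t)\nu_t\}.
\]
It follows that $N_t\le C\nu_t$, and hence $\nu_{t+1}\le(1+Cs_t)\nu_t$, for all $t$.
Thus $M_t=\max\{N_t,\nu_t\}$ grows by at most a constant factor within any block.
Within a quiet block it does not grow, provided that it is below a small constant.
Only a bounded number of blocks are not quiet, so $\sup_tM_t\le C\nu_0=o(1)$.
\end{proof}

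By Lemma \ref{lemma:sign}, there is $0<\nu=o(1)$ such that all coordinates of all $\delta^{(t)}+\nu\bm{1}$ are positive.
\emph{From now on, we replace $\delta^{(t)}$ by $\delta^{(t)}+\nu\bm{1}$ and $A_t(z,e)$ by $A_t(z,e-\nu\bm{1}^\top z)$.}
The recursion for $A_t$, its oddness, \eqref{eq:comparison}, and the second assertion of Lemma \ref{lemma:sign} are unaffected.
The $g_{jt}$ change by $o(1)$, as is seen by moving the shift to the Gaussian density.
So \eqref{eq:delta} and \eqref{eq:quiet} remain true.
By \eqref{eq:comparison}, $A_t$ is now decreasing in every $z_j$.

Let $\ell_t'=\max_{i\in\Lambda_t}|\alpha_i^{(t)}|$ and $S_t=\{|A_t|\le\ell_t'\}$.
Consider this set before the replacement.
We have $\ell_t'>0$ eventually, because $P(A_t=0)=0$, and so the sample points in $S_t$ are exactly those of $\Lambda_t$.
The section of $S_t$ at each $\xi$ is an interval, which the replacement shifts by $\nu\bm{1}^\top z$.
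After the replacement, we therefore have $P(S_t)=\tau+o(1)$ and
\begin{align*}
    m_t&\coloneqq P(S_t\triangle\{|e|\le q\})=|\Lambda_t\triangle\Lambda^\circ|/n+o(1),\\
    W_t&\coloneqq P\big[|e^2-q^2|1_{S_t\triangle\{|e|\le q\}}\big]=W(\Lambda_t)+o(1).
\end{align*}
Let $P'$ be the law obtained from $P$ by making $z_0$ an independent random sign.
Under $P'$, the coordinates of $(z,e)$ are independent and symmetric, and $g_{jt}=-P'[z_jA_t]\ge0$ by oddness and monotonicity.
Put $D_t=\sum_j\delta_j^{(t)}$ and $G_t=\sum_jg_{jt}$.

\begin{lemma}\label{lemma:geometry}
\begin{enumerate}[(i)]
    \item $m_t\ge c\min_{u\le t}D_u$.
    \item $W_t\le Cm_t$. For every $\zeta>0$ there is $m^*>0$ such that $m_t\le m^*$ implies $W_t\le\zeta m_t$.
    \item $m_t\le C\sqrt{G_t}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_-(\xi)=\inf\{e\mid A_t\ge-\ell_t'\}$ and $b_+(\xi)=\sup\{e\mid A_t\le\ell_t'\}$.
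By \eqref{eq:comparison}, these functions are $R$-Lipschitz, and the section of $S_t$ is $[b_-,b_+]$ up to its endpoints.
Define the $R$-Lipschitz function
\[
    H=\min\big\{q,~\max\{|b_-+q|,|b_+-q|\}\big\}.
\]
The set $[b_-,b_+]\triangle[-q,q]$ contains an interval of length $H$ inside $[-2q,2q]$.
If $H<q$, it is contained in $\{||e|-q|\le H\}$.
Hence
\[
    m_t\ge cP[H],\qquad W_t\le CP[H^2].
\]

(i) Let $\mu=\min_{u\le t}D_u$, and let all coordinates of $\xi$ be at least $1$.
If $e+e'<2\mu$, then $r_u(z,e)+r_u(z,e')<0$ for all $u\le t$, and so $A_t(z,e)+A_t(z,e')<0$.
This sum is positive when $e>b_+$ and $e'>b_-$.
Therefore $b_-+b_+\ge2\mu$, which gives $H\ge\min\{q,\mu\}\ge c\mu$ on a set of constant probability.

(ii) The first claim follows from $H\le q$.
For the second, the case $d=0$ is immediate because $H$ is constant.
For $d\ge1$ we use the Gaussian isoperimetric inequality \citep{borell1975brunn}: the $u$-neighborhood of a Borel set of standard Gaussian measure $\Phi(y)$ has measure at least $\Phi(y+u)$.
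Since $H$ is $R$-Lipschitz, it gives
\[
    P(H>2u)\le\Phi\big(\Phi^{-1}(P(H>u))-u/R\big).
\]
Fix $u>0$.
We have $P(H>u)\le P[H]/u$, and $\Phi(y-u/R)/\Phi(y)\to0$ as $y\to-\infty$.
Thus $P(H>2u)\le uP[H]$ once $P[H]$ is small enough.
In that case
\[
    P[H^2]\le2uP[H]+q^2P(H>2u)\le(2+q^2)uP[H],
\]
and $u$ was arbitrary.

(iii) For a monotone function $\psi$ and a symmetric variable $Z$, Chebyshev's association inequality, applied to functions of $|Z|$, gives
\[
    \mathbb{E}|\psi(Z)-\mathbb{E}\psi(Z)|\le2\mathbb{E}|\psi(Z)-\psi(0)|=\mathbb{E}|\psi(Z)-\psi(-Z)|\le\frac{2|\mathbb{E}[Z\psi(Z)]|}{\mathbb{E}|Z|}.
\]
Let $\bar A(e)$ be the conditional mean of $A_t$ given $e$ under $P'$.
It is odd and increases with slope at least $1/2$.
Averaging out $z_0,\ldots,z_d$ one at a time yields $P|A_t-\bar A|=P'|A_t-\bar A|\le3G_t$.
The set $\bar S=\{|\bar A|\le\ell_t'\}$ is a symmetric interval in $e$, and for every $u>0$,
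\[
    P(S_t\triangle\bar S)\le P(|A_t-\bar A|\ge u)+P(||\bar A|-\ell_t'|\le u)\le3G_t/u+Cu .
\]
Hence $P(S_t\triangle\bar S)\le C\sqrt{G_t}$.
The sets $\bar S$ and $\{|e|\le q\}$ are nested and $P(S_t)=\tau+o(1)$, so (iii) follows.
\end{proof}

Define the running averages $\bar\delta^{(0)}=\delta^{(0)}$ and $\bar\delta^{(t+1)}=(1-s_t)\bar\delta^{(t)}+s_t\delta^{(t)}$.
Let $\bar D_t=\sum_j\bar\delta_j^{(t)}$, and note that $\bar D_0\ge1/K$.

\begin{lemma}\label{lemma:slow}
There is a constant $p\in(0,1)$ such that $D_t\ge p\bar D_t-o(1)$.
Consequently, for each fixed $\mu>0$, eventually $\bar D_t\ge\mu$ implies
\begin{equation}\label{eq:slow}
    D_t\ge\frac p2\bar D_t,\qquad\bar D_{t+1}\ge\Big(1-\Big(1-\frac p2\Big)s_t\Big)\bar D_t\ge\Big(\frac p2\Big)^{s_t}\bar D_t .
\end{equation}
\end{lemma}

\begin{proof}
The thresholds in the definition of $A_t$ are bounded by Markov's inequality, since $\|r^{(0)}\|_n$ and $\|v^{(t)}\|_n$ are bounded.
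For a large constant $B$, no point of $\Omega=\{\|z\|_\infty\le1,~e\ge B\}$ is therefore ever shrunk, and $A_t=e-z^\top\bar\delta^{(t)}$ on $\Omega$.
The set $\Omega$ is invariant under changing the sign of $z_j$, and $A_t$ is decreasing in $z_j$.
Hence
\[
    g_{jt}\ge-P'[z_jA_t1_\Omega]\ge p\bar\delta_j^{(t)},\qquad p\coloneqq\min_jP'[z_j^21_\Omega].
\]
Let $J_t=\delta_j^{(t)}-p\bar\delta_j^{(t)}$.
Using \eqref{eq:delta} and $\delta_j^{(t)}-\bar\delta_j^{(t)}\le J_t$, we obtain
\[
    J_{t+1}\ge(1-a_{jt})J_t-ps_t(\delta_j^{(t)}-\bar\delta_j^{(t)})-a_{jt}\,o(1)\ge(1-a_{jt}-ps_t)J_t-a_{jt}\,o(1).
\]
As $J_0\ge0$ and $1-a_{jt}-ps_t\ge0$, induction gives $J_t\ge-o(1)$ with the same $o(1)$ bound.
Summing over $j$ proves the first claim.
The rest follows from the definition of $\bar D_{t+1}$ and the weighted arithmetic--geometric mean inequality.
\end{proof}

\begin{lemma}\label{lemma:small}
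For every $E^*>0$ there is $\mu\in(0,1/K)$ such that, eventually, $\bar D_t\le\mu$ implies $\E_t\le E^*$.
\end{lemma}

\begin{proof}
At an $\iota$-quiet step $u$, \eqref{eq:quiet} and Lemmas \ref{lemma:landscape} and \ref{lemma:geometry} give
\[
    \E_u\le\iota^2+C(D_u^2+W_u)+o(1)\le C\sqrt{D_u+\iota}+o(1).
\]
Fix $\iota$ so small that, eventually, every quiet step with $\E_u>E^*$ has $D_u\ge\iota$.

Suppose that $\E_t>E^*$.
In every quiet block completed by time $t$, we have $\bar D\ge\iota/10$ at some time, endpoints included.
Otherwise, summing $\bar D_{u+1}-\bar D_u=s_u(D_u-\bar D_u)$ over the block would give an increase of at least $\iota/2-\iota/5>\iota/10$, which is absurd.

Let $t_0\le t$ be the last time at which $\bar D\ge\mu_0\coloneqq\min\{\iota/10,1/K\}$.
No quiet block lies entirely in $(t_0,t]$, so $\sum_{t_0\le u<t}s_u\le C/\iota^2$.
Put $\mu=\frac12\mu_0(p/2)^{C/\iota^2}$.
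Applying \eqref{eq:slow} successively from $t_0$ gives $\bar D_t\ge2\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
We derive a contradiction from \eqref{eq:contradiction}.
That assumption gives $\inf_tD_t=o(1)$.
Lemmas \ref{lemma:slow} and \ref{lemma:small} then give $\inf_t\bar D_t=o(1)$ and $\lim_t\E_t=o(1)$.
By \eqref{eq:energy} and Lemma \ref{lemma:basic} (ii), $\limsup_{t'}m_{t'}=o(1)$.
Letting $t'\to\infty$ in \eqref{eq:trap}, we find
\begin{equation}\label{eq:m-energy}
    m_t\le C\E_t+o(1)\qquad\mbox{for all }t.
\end{equation}
By Lemmas \ref{lemma:geometry} (i) and \ref{lemma:slow}, there is thus a constant $\gamma>0$ such that
\begin{equation}\label{eq:needed}
    \E_t\ge2\gamma\min_{u\le t}\bar D_u-o(1).
\end{equation}

We now show that $\E_t$ decreases too fast for \eqref{eq:needed} to hold.
Fix $\zeta\in(0,p/2)$ with $\zeta(2\gamma/p+2)\le\gamma$.
If $\E_t$ is small, then so are $D_t$ and $m_t$, by \eqref{eq:energy} and \eqref{eq:m-energy}.
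Lemma \ref{lemma:landscape}, Lemma \ref{lemma:geometry} (ii), and \eqref{eq:m-energy} therefore provide $E^*\in(0,1)$ such that, eventually, $\E_t\le E^*$ implies
\begin{equation}\label{eq:F-small}
    \frac{F(\theta^{(t)},\Lambda_t)-L_{\min}}{n}\le C(D_t^2+W_t)+o(1)\le\zeta D_t+\zeta\E_t+o(1).
\end{equation}
Take $\mu$ from Lemma \ref{lemma:small} and fix $\mu'\in(0,p\mu/2)$.
Let $T$ and $T'$ be the first times at which $\bar D_t\le\mu$ and $\bar D_t\le\mu'$, respectively.
Eventually both are finite, and \eqref{eq:slow} gives
\[
    \bar D_T\ge p\mu/2,\qquad p\mu'/2\le\bar D_{T'}\le\mu',\qquad T<T'.
\]

For $T\le t<T'$ we have $\E_t\le E^*$ and $D_t\ge p\bar D_t/2\ge p\mu'/2$.
The $o(1)$ term in \eqref{eq:F-small} is then eventually at most $\zeta D_t$.
Put $Y_t=\E_t-\gamma\bar D_t$.
From \eqref{eq:decrease}, \eqref{eq:F-small}, and the choice of $\zeta$,
\[
    Y_{t+1}\le(1-s_t)Y_t+s_t\big(\zeta Y_t+\zeta\gamma\bar D_t+2\zeta D_t-\gamma D_t\big)\le\big(1-(1-\zeta)s_t\big)Y_t .
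\]
Let $\vartheta=(1-\zeta)/(1-p/2)>1$.
Bernoulli's inequality and \eqref{eq:slow} give
\[
    0\le1-(1-\zeta)s_t\le\big(1-(1-p/2)s_t\big)^\vartheta\le(\bar D_{t+1}/\bar D_t)^\vartheta .
\]
Since $Y_T\le1$, it follows that $Y_{T'}\le(\bar D_{T'}/\bar D_T)^\vartheta$.
On the other hand, $\bar D_{T'}=\min_{u\le T'}\bar D_u$, so \eqref{eq:needed} gives $Y_{T'}\ge\gamma\bar D_{T'}-o(1)$.
Passing to the limit along the sequence of data sets, we conclude that
\[
    \frac{\gamma p\mu'}{2}\le\Big(\frac{2\mu'}{p\mu}\Big)^{\vartheta}.
\]
The constants $\gamma$, $p$, $\mu$, and $\vartheta>1$ do not depend on $\mu'$, so this fails for small $\mu'$.
Hence \eqref{eq:contradiction} is impossible, which proves the theorem.
\end{proof}

\end{document}
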